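# Domain Adaptation under Smoothed Location-Scale Shift with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Write $Y$ for one of $C$ class labels and $X$ for a vector of $d$ features. In *location-scale generalized target shift*, the class proportions change and every feature of every class is shifted and rescaled by unknown amounts. Only unlabeled test data are observed. We study a smoothed model in which the locations receive an arbitrarily small random perturbation, while the proportions and positive scales are worst case within fixed bounds.

The source class conditionals may be nonparametric, overlapping and strongly dependent. We require bounded moments, no near-collinearity among any $2C$ features, and a standardized moment of bounded order separating each pair of classes. Suppose $d$ exceeds a fixed polynomial in $C$ and the regularity bounds. We prove that, with high probability, low-order test moments then determine the entire shift, with a global Lipschitz constant polynomial in all parameters. Consequently, a global minimizer of kernel mean matching with a wide Gaussian kernel recovers the shift at the root-$n$ rate, with sample complexity polynomial in $C$. A lower bound shows that polynomially many features are necessary for such a guarantee. Recovery is fixed-parameter tractable. It takes polynomial time if the scales on $O(C^2r^2)$ features lie in a known $r$-dimensional subspace.

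## 1. Introduction

In unsupervised domain adaptation we have labeled data from a source distribution and unlabeled data from a different test distribution. When the label causes the features, the two natural things to change are the class proportions $P_Y$ and the mechanism $P_{X|Y}$. If only $P_Y$ changes, the problem is linear and finite-sample guarantees are available (Iyer et al., 2014; Lipton et al., 2018). If both change, the learner must decompose an unlabeled mixture without having observed any of its components.

Zhang et al. (2013) proposed *location-scale generalized target shift* (LS-GeTarS) as a model for this situation. Their method reweights, shifts and rescales the source classes until the result matches the test features. They proved that an exact match is correct under a linear independence condition, $A_2^{ConS}$, which ranges over all location-scale transformations of all classes. They also suggested that high dimension makes this condition easier to satisfy.

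This leaves the main statistical question open. The condition is hard to check, and it gives no rate for an approximate match. Even when it holds, the required sample size could be exponential in $C$, as it is for Gaussian mixtures on the line (Moitra & Valiant, 2010). We ask whether high dimension makes LS-GeTarS learnable for general class conditionals.

Later work on domain adaptation rests on other assumptions. Gong et al. (2016) impose a similar independence condition on a learned representation, and Tachet des Combes et al. (2020) seek a representation with invariant conditionals. The optimal transport methods of Rakotomamonjy et al. (2022) and Kirchmeyer et al. (2022) assume clustered classes whose cheapest matching across domains is the correct one. Ng et al. (2025) obtain identifiability from many source domains.

Results on mixtures do not answer the question either. The identifiability theory of Allman et al. (2009) uses conditional independence, and the polynomial bounds of Belkin & Sinha (2010) are for a fixed number of components. Smoothed analysis gives bounds polynomial in $C$ for Gaussian components (Anderson et al., 2014; Bhaskara et al., 2014; Ge et al., 2015). Those results need no labels and allow a smaller dimension than ours. Beyond Gaussians, Li & Liu (2022) learn separated translates of one distribution satisfying a Poincaré inequality. Kalavasis et al. (2026) dispense with large separation for translates of one distribution whose characteristic function decays slowly. In LS-GeTarS, each class has its own shape and its own $d$ unknown scales.

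We answer the question in the smoothed model, assuming bounded moments and parameters, no near-collinearity, and distinct class shapes (Sec. 3.1).

- In polynomially large dimension, low-order moments determine the shift with a polynomial Lipschitz constant (Theorem 1). The dimension required does not depend on the size of the perturbation.
- In the same setting, the unregularized estimator of Zhang et al. (2013), with a sufficiently wide kernel, has polynomial sample complexity (Theorem 2).
- Recovery is fixed-parameter tractable. It takes polynomial time when the scales of enough features lie in a known low-dimensional subspace (Theorem 3).
- Polynomially many features are necessary, and so is a dependence on the size of the perturbation (Theorem 4).

To our knowledge, these are the first guarantees polynomial in $C$ for LS-GeTarS that assume neither a parametric family, nor conditional independence, nor separated classes. The exponents are large and have not been optimized.

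## 2. Smoothed Location-Scale Shift

**The Model** Let $C\ge2$, and let $P_1,\dots,P_C$ be the source class conditionals on $\mathbb R^d$. We write $U$ for a source feature vector and $\mathbb E_y$ for expectation under $P_y$. Within class $y$ we put $\bar U=U-\mathbb E_yU$. A shift $\theta=(\pi,w,b)$ generates test data by

$$Y\sim\pi,\qquad U\sim P_Y,\qquad X=w_Y\odot U+b_Y ,$$

where $\odot$ is the entrywise product. For $M\ge 2$, let $\Theta_M$ be the convex set of shifts with

$$\pi_y\ge 1/M,\qquad 1/M\le w_{yi}\le M,\qquad |b_{yi}|\le M .$$

In particular $C\le M$. The learner receives at least $m$ independent source points from each class, and $n$ independent unlabeled test points.

**Smoothing** We follow smoothed analysis (Spielman & Teng, 2004) in the bounded-density form of Beier & Vöcking (2004). An adversary chooses the source, $\pi$, $w$, and a density bounded by $1/\rho$ for each location $b_{yi}$. For example, $b$ may be uniform on a cube of side $\rho$ placed by the adversary. When $\rho$ is small, the test classes can overlap almost completely.

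**Notation** Fix an integer $k\ge2$ and put $q=\max(4,k+1)$. For a multi-index $\alpha$, let

$$\mathcal M_\alpha(\theta)=\sum_y\pi_y\,\mathbb E_y(w_y\odot U+b_y)^\alpha,\qquad \mathcal D(\theta,\theta')=\max_{|\alpha|\le q}|\mathcal M_\alpha(\theta)-\mathcal M_\alpha(\theta')| .$$

The norm $\|\theta-\theta'\|_\infty$ is the largest difference between corresponding entries. With $\gamma$ defined below and $\delta\in(0,1)$ a failure probability, put

$$\Gamma=\frac{dM}{\rho\gamma\delta}.$$

Exponents written $c$ or $O(1)$ depend only on $k$ and may change between occurrences.

## 3. Identifiability in High Dimension

### 3.1. Assumptions

$\mathbf A_1$ **(moments):** $\mathbb E_y|U_i|^{2k+4}\le M^{2k+4}$ for all $y$ and $i$.

$\mathbf A_2$ **(no near-collinearity):** In each class, the covariance matrix of any set of at most $2C$ features has smallest eigenvalue at least $1/M$.

$\mathbf A_3$ **(distinct shapes):** Standardize each feature within each class. For every $y\ne z$, some standardized mixed moment of order at most $k$ differs between $P_y$ and $P_z$ by at least $\gamma\in(0,1]$. We call such a moment a *witness*.

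$\mathbf A_4$ **(smoothed locations):** $\theta\in\Theta_M$, where $\pi$ and $w$ are fixed. The $b_{yi}$ are independent, with densities on $[-M,M]$ bounded by $1/\rho$, where $\rho\in(0,1]$.

The first three assumptions involve only source moments of bounded order. They allow discrete or multimodal features, and they allow every pair of features to be strongly correlated. Different correlation matrices give $A_3$ with $k=2$, and different skewness in one feature gives it with $k=3$. In both cases $q=4$.

### 3.2. A Global Stability Theorem

**Theorem 1** *There is $c=c(k)$ such that the following holds. Assume $A_1$–$A_4$ and $d\ge M^c$. With probability at least $1-\delta$ over $b$,*

$$\|\theta'-\theta\|_\infty\le\Gamma^{c}\,\mathcal D(\theta,\theta')\qquad\text{for all }\theta'\in\Theta_M. \tag{1}$$

*In particular, within $\Theta_M$ the unlabeled test moments of order at most $q$ determine the joint test distribution of $(X,Y)$.*

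All proofs are in the supplementary material. The competing shift $\theta'$ may depend on $b$, and it need not be generic or close to $\theta$. The theorem also covers sources that violate $A_2^{ConS}$, including sources with linearly dependent class conditionals.

The difficulty is that a false explanation could hide the random locations in its scales, by exploiting the dependence between features. We exclude this in three steps.

1. If false explanations were common, two perturbations would have false explanations that agree on a small set of *seed* features.
2. Agreement on the seeds forces *hybrid* moments to match as well. In a hybrid moment, some features are shifted by the first perturbation and the others by the second.
3. Let $X_i$ and $\tilde X_i$ be the two versions of a feature. In the true model $X_i-\tilde X_i$ depends only on the label, so linear combinations of these differences are exact class indicators. Hybrid moments force the same combinations to be approximate class indicators in the false model.

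Controlling a dense system through a small sample goes back to Arora et al. (1995). Here the sample couples two hypothetical solutions, which are used only in the analysis.

## 4. Correction for the Shift

### 4.1. Kernel Mean Matching

Let $\psi$ be the feature map of the Gaussian kernel $\exp(-|x-x'|^2/2h^2)$. Let $\hat{\mathbb E}_y$ denote the average over the source sample of class $y$. Consider

$$L(\theta')=\Big\|\sum_y\pi'_y\,\hat{\mathbb E}_y\psi(w'_y\odot U+b'_y)-\frac1n\sum_{i=1}^n\psi(x_i^{te})\Big\|. \tag{2}$$

Up to an additive constant, $L^2$ is the LS-GeTarS objective of Zhang et al. (2013) for discrete labels, with the regularization removed.

**Theorem 2** *There is $c=c(k)$ such that the following holds. Assume $A_1$–$A_4$, $d\ge M^c$ and $h\ge\Gamma^c$. With probability at least $1-\delta$ over $b$ and the samples, every global minimizer $\hat\theta$ of (2) over $\Theta_M$ satisfies*

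$$\|\hat\theta-\theta\|_\infty\le\Gamma^ch^q\big(m^{-1/2}+n^{-1/2}\big).$$

With $h=\Gamma^c$, accuracy $\varepsilon$ therefore takes $(\Gamma/\varepsilon)^{O(1)}$ samples.

Parameter accuracy also controls prediction. Consider any loss with values in $[0,1]$ that is 1-Lipschitz in $x$. Coupling the two models through $U$ shows that its expectations under $\hat\theta$ and $\theta$ differ by at most $(C+(M+1)\sqrt d)\|\hat\theta-\theta\|_\infty$.

### 4.2. Computation

The objective (2) is not convex, so we give separate algorithms. They are told $k,M,\gamma,\rho,\delta$ and an accuracy $\varepsilon\in(0,1)$.

**Theorem 3** *There is $c=c(k)$ such that, in each case below, an algorithm using $(\Gamma/\varepsilon)^c$ samples returns $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

*(a) Assume $A_1$–$A_4$ and $d\ge M^c$. The running time is $2^{M^c}(\Gamma/\varepsilon)^c$.*

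*(b) Assume $A_1$, $A_3$, $A_4$, and that every source feature has variance at least $1/M$ in every class. Suppose we know a set $I$ of at least $2^{k+2}C^2r^2$ features and an $r$-dimensional subspace of $\mathbb R^I$ containing every $w_y|_I$. The running time is $(\Gamma/\varepsilon)^c$.*

In (b), the scales outside $I$ and all the locations remain free within $\Theta_M$. The case $r=1$ covers a group of features on which each class has a single unknown gain. Larger $r$ covers, for example, gains that are polynomials of degree less than $r$ in the index of a spectral band.

The algorithm for (b) uses the labeled data to construct two projections whose relevant moments factorize given $Y$. It then applies the simultaneous diagonalization of Chang (1996) and Anandkumar et al. (2012).

## 5. Limits of Correction

We next show that a polynomial number of features is necessary. The construction uses moment matching, as do the Gaussian lower bounds of Moitra & Valiant (2010); see also Anderson et al. (2014) on low dimension.

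**Theorem 4** *Let $\ell\ge0$ be an integer, $C>2(d+1)^\ell$ and $\rho\le d^{-1/2}$. There is a source, not depending on $\rho$, that satisfies $A_1$–$A_3$ with $k=3$, $M=O(C)$ and $\gamma=\Omega(1/C)$, and has the following property. Let $w\equiv1$ and let $b$ be uniform on $[0,\rho]^{C\times d}$. Suppose an estimator attains $\|\hat\pi-\pi\|_\infty\le1/(36C^2)$ with probability at least $2/3$, for every $\pi$ with entries at least $1/(2C)$. Then*

$$n\ge(\rho\sqrt d)^{-(\ell+1)},$$

*even if the estimator knows the source and $b$.*

Letting $\rho\to0$ shows that a sample bound $(\Gamma/\varepsilon)^a$, with $a$ a fixed integer, can hold for all such sources only if $2(d+1)^a\ge C$. Thus, when $M$ is polynomial in $C$, the dimension threshold for polynomial sample complexity is $C^{\Theta(1)}$. The case $\ell=0$ shows that dependence on $1/\rho$ is unavoidable in every dimension, already with three classes.

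Neither $A_2$ nor $A_3$ can simply be deleted from Theorem 1. If two classes have the same standardized distribution, their roles can be exchanged.

For $A_2$, take two classes with $U=Z\cdot(1,\dots,1)$, where $Z$ is Bernoulli with mean $1/2$ in class 1 and mean $1/3$ in class 2. Let $\pi=(4/7,3/7)$, $w\equiv2$ and $b\in[0,1]^{2\times d}$. The test atoms at $b_1$ and $b_2$ both have mass $2/7$. The shift

$$b_1'=b_2,\qquad b_2'=b_1,\qquad w'_y=w_y+b_y-b'_y$$

exchanges the labels of these atoms and preserves the law of $X$, in every dimension.

## 6. Conclusion and Discussions

Under $A_1$–$A_4$, polynomially many features suffice to correct a simultaneous change of class proportions, locations and scales from polynomially many samples. Polynomially many features are also needed. This gives a precise form to the suggestion of Zhang et al. (2013) that high dimension helps, and a finite-sample guarantee for their estimator.

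Two questions remain. We have not obtained running time polynomial in $C$ when all scales are unrestricted. We also have not determined the exact exponent of the dimension threshold.

# Supplementary Material

We write $x\lesssim x'$ for $x\le M^cx'$. This notation never hides a dependence on $d,\rho,\gamma$ or $\delta$.

## A. Preliminaries

For $|\alpha|\le q$, the function $\mathcal M_\alpha$ is a polynomial of degree at most $q+1$ in at most $C(2q+1)$ entries of $\theta$. By $A_1$ and Hölder's inequality, its first and second derivatives on $\Theta_{2M}$ are $\lesssim1$ with respect to $\|\cdot\|_\infty$.

**Lemma 1** *Assume $A_4$. Let $V$ be a fixed $d\times C$ matrix with orthonormal columns. Let $F$ be the $C\times C$ matrix with columns $V^\top b_y+f_y$, where the $f_y$ are fixed. Then $\Pr[\sigma_{\min}(F)<\nu]\le\Gamma^3\nu$.*

*Proof.* If $\sigma_{\min}(F)<\nu$, some column lies within $\sqrt C\nu$ of the span of the others. Condition on the other columns and take a unit vector $u$ orthogonal to them. The unit vector $Vu$ has an entry of absolute value at least $d^{-1/2}$. Hence $u^\top(V^\top b_y+f_y)$ has density at most $\sqrt d/\rho$. A union bound over columns gives $2C^{3/2}\sqrt d\,\nu/\rho\le\Gamma^3\nu$. ∎

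Call $J\subseteq[d]$ *witnessing* if it contains the features of one witness for every pair of classes.

**Lemma 2** *Assume $A_1$, $A_3$, and source variances at least $1/M$. Let $J$ be witnessing. Transform $P_y$ and $P_z$ by two location-scale maps allowed in $\Theta_{2M}$. Suppose the resulting moments of order at most $k$ on $J$ agree within $\epsilon\le\gamma M^{-c}$, for a sufficiently large $c$. Then $y=z$, and the scales and locations of the two maps on $J$ differ by $\lesssim\epsilon$.*

*Proof.* The transformed variances are at least $1/(4M^3)$, and the transformed moments are $\lesssim1$. Means, standard deviations and standardized moments on $J$ therefore differ by $\lesssim\epsilon$. Standardized moments are invariant under positive location-scale maps, so $A_3$ gives $y=z$. A scale is the ratio of the transformed to the source standard deviation. A location is the transformed mean minus the scale times the source mean. Both therefore differ by $\lesssim\epsilon$. ∎

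## B. Proof of Theorem 1

### B.1. Hybrid Moments

Consider two true shifts in $\Theta_M$ and two rival shifts in $\Theta_{2M}$, of the form

$$\theta=(\pi,w,b),\quad\tilde\theta=(\pi,w,\tilde b),\qquad\theta'=(\pi',w',b'),\quad\tilde\theta'=(\pi',\tilde w',\tilde b').$$

The true shifts share $\pi$ and $w$. The rivals are only required to share $\pi'$.

Take the disjoint union of $2C$ copies of $\mathbb R^d$, called *sheets*. True sheet $y$ carries the measure $\pi_yP_y$, and rival sheet $y$ carries $\pi'_yP_y$. Let $\mu$ be the signed measure that counts true sheets positively and rival sheets negatively. Define

$$X_i=\begin{cases}w_{yi}U_i+b_{yi}&\text{on true sheet }y,\\ w'_{yi}U_i+b'_{yi}&\text{on rival sheet }y,\end{cases}$$

and define $\tilde X_i$ in the same way from $\tilde\theta$ and $\tilde\theta'$. Then

$$\int\tilde X^\alpha\,d\mu=\mathcal M_\alpha(\tilde\theta)-\mathcal M_\alpha(\tilde\theta').$$

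A *hybrid* is a monomial $X^\beta\tilde X^\alpha$ in which $\alpha$ and $\beta$ have disjoint supports and $|\alpha|+|\beta|\le q$.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ structure of the probability measure on the **rival** sheets. Let $1_y$ be the indicator of rival sheet $y$.

A *frame* is a set of $C$ features. It is *$\nu$-regular* if the $C\times C$ matrix $(b_{yi}-\tilde b_{yi})$ on the frame has smallest singular value at least $\nu\in(0,1]$. A *block* is a pair of disjoint frames. A *panel* is a collection of $N_1$ disjoint blocks. Let $\|\cdot\|_J$ be the restriction of $\|\cdot\|_\infty$ to the proportions and to the parameters of features in $J$.

**Proposition 1** *There are an integer $N_1\lesssim1$, depending only on $k,C,M$, and an exponent $c$ with the following property. Assume $A_1$–$A_3$. Let $J$ be witnessing, and take a panel disjoint from $J$ whose frames are all $\nu$-regular. Suppose*

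$$\Big|\int X^\beta\tilde X^\alpha\,d\mu\Big|\le\epsilon \tag{3}$$

*for all hybrids with $\beta$ supported in the panel and $\alpha$ supported in the union of the panel and $J$. If $0<\epsilon/\nu^4\le\gamma M^{-c}$, then $\|\tilde\theta'-\tilde\theta\|_J\lesssim\epsilon/\nu^4$.*

*Proof.* Put $D_i=X_i-\tilde X_i$ and $S_i=X_i+\tilde X_i$. On true sheet $y$, the function $D_i$ is the constant $b_{yi}-\tilde b_{yi}$.

Consider a block with frames $A$ and $A'$. For each class $z$, regularity gives a combination $e_z=\sum_{i\in A}a_iD_i$, with $|a|_2\le1/\nu$, that equals 1 on true sheet $z$ and 0 on the other true sheets. Define $e'_z$ likewise from $A'$. The *null functions* of the block are

$$\Xi_z=e_z-e'_z,\qquad S_i\Xi_z\quad(i\in A\cup A'),\qquad H_{zz'}=e_ze'_{z'}-\mathbf 1\{z=z'\}\,e_z .$$

They vanish on all true sheets. Each is a linear combination of hybrids of degree at most two in the features of the block. For $S_i\Xi_z$ this relies on the identity

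$$S_iD_i=X_i^2-\tilde X_i^2 ,$$

in which the non-hybrid product $X_i\tilde X_i$ cancels.

For each null function, and for each $e_z$, the absolute values of the coefficients sum to at most $8C^2/\nu^2$. Put $\xi=64C^4\epsilon/\nu^4$. Since $q\ge4$, (3) gives

$$|\langle H,G\rangle|\le\xi \tag{4}$$

whenever $H$ is a null function of one block and $G$ is a null function, or an $e_z$, of another block. Since $q\ge k+1$, it also gives

$$\Big|\int e_z\tilde X^\alpha\,d\mu\Big|\le\xi\qquad(\operatorname{supp}\alpha\subseteq J,\ |\alpha|\le k). \tag{5}$$

**Step 1: a criterion for one block.** We show that there is $\kappa=M^{-c}$ with the following property. Suppose $\xi\le\zeta\le\kappa$ and

$$|\langle H,1_y\rangle|\le\kappa\|H\|+\zeta\quad\text{for all }y\text{ and all null functions }H\text{ of the block}. \tag{6}$$

Then there is a permutation $\tau$ of $[C]$ such that

$$\|e_z-1_{\tau(z)}\|\lesssim\zeta\quad\text{for all }z. \tag{7}$$

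The implied factors in this step do not depend on $\kappa$.

Fix $z$, and let $t$ be the largest $L^2(P_y)$ norm of $\Xi_z$ on a rival sheet $y$. On each rival sheet we can write $\Xi_z=a_0+\sum_{i\in A\cup A'}a_i\bar U_i$. Assumption $A_2$ gives

$$a_0^2+M^{-1}\sum_ia_i^2\le t^2. \tag{8}$$

By $A_1$, on every rival sheet $\Xi_z$ has $L^4$ norm $\lesssim t$ and $S_i$ has $L^4$ norm $\lesssim1$. Hence $\|\Xi_z\|\lesssim t$ and $\|S_i\Xi_z\|\lesssim t$.

Take a sheet $y$ attaining $t$. There $S_i$ is an affine function of $\bar U_i$, with slope $w'_{yi}+\tilde w'_{yi}\ge1/M$ and intercept of absolute value $\lesssim1$. On that sheet, therefore, $\Xi_z=a_0'+\sum_ia'_iS_i$ with all $|a'_i|\lesssim t$. By (6),

$$\pi'_yt^2=a'_0\langle\Xi_z,1_y\rangle+\sum_ia'_i\langle S_i\Xi_z,1_y\rangle\lesssim t(\kappa t+\zeta).$$

For sufficiently small $\kappa$, this implies $t\lesssim\zeta$.

Let $T_{yz}$ be the mean of $e_z$ on rival sheet $y$. The frames are disjoint, so (8) bounds the slopes of $e_z$ and of $e'_z$ separately. It also bounds the difference of their means. Thus both functions are within $\lesssim\zeta$ of the constant $T_{yz}$ in $L^4(P_y)$.

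Now put

$$u=\max_{y,z,z'}\big|T_{yz}T_{yz'}-\mathbf 1\{z=z'\}T_{yz}\big|.$$

The case $z=z'$ gives $|T_{yz}|\le1+u$. On rival sheet $y$, the function $H_{zz'}$ is therefore within $\lesssim\zeta(1+u)$ in $L^2(P_y)$ of the constant inside the absolute value. Applying (6) at a maximizing triple yields

$$u\lesssim\kappa u+\zeta(1+u)\le2\kappa u+\zeta .$$

For sufficiently small $\kappa$, this implies $u\lesssim\zeta$.

Every entry of $T$ is within $2u$ of 0 or 1, and each row has at most one entry near 1. By (5) with $\alpha=0$,

$$\sum_y\pi'_yT_{yz}\ge\pi_z-\xi\ge1/M-\kappa .$$

For small $\kappa$ the right side exceeds $2u$, so each column has an entry near 1. Thus $T$ is entrywise within $2u$ of a permutation matrix, which proves (7).

**Step 2: some block meets the criterion.** Fix $\kappa$ as in Step 1, and set

$$N_1=\lceil2C/\kappa^2\rceil,\qquad\zeta_1=\sqrt{2\xi}/\kappa .$$

If the exponent in the proposition is large enough, then $\xi\le\zeta_1\le\kappa$.

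Suppose every block violates (6) with $\zeta=\zeta_1$. Then $p\ge2/\kappa^2$ blocks violate it at the same $y$. Choose a violating null function from each. Their norms exceed $\zeta_1$, because $\|1_y\|\le1$. Normalize them and choose signs to obtain unit vectors $g_1,\dots,g_p$ with $\langle g_i,1_y\rangle>\kappa$. By (4), $|\langle g_i,g_j\rangle|\le\xi/\zeta_1^2=\kappa^2/2$ for $i\ne j$. Hence

$$p^2\kappa^2<\Big\|\sum_ig_i\Big\|^2\le p+p^2\kappa^2/2\le p^2\kappa^2,$$

a contradiction.

Some block therefore satisfies (7) with $\zeta=\zeta_1$. Enlarging the exponent in the proposition if necessary, its functions satisfy $\|e_z-1_{\tau(z)}\|\le\kappa$.

**Step 3: improving the error.** Take any other block, and let $H$ be one of its null functions. With $e_z$ and $\tau$ from Step 2, (4) gives

$$|\langle H,1_{\tau(z)}\rangle|\le|\langle H,e_z\rangle|+\kappa\|H\|\le\xi+\kappa\|H\| .$$

So this second block satisfies (6) with $\zeta=\xi$. From now on $e_z$ and $\tau$ refer to the second block, so that $\|e_z-1_{\tau(z)}\|\lesssim\xi$.

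**Step 4: recovering the parameters.** For $\alpha$ as in (5), we have $\|\tilde X^\alpha\|\lesssim1$. By (5) and the Cauchy–Schwarz inequality,

$$\Big|\pi_z\,\mathbb E_z(w_z\odot U+\tilde b_z)^\alpha-\pi'_{\tau(z)}\,\mathbb E_{\tau(z)}\big(\tilde w'_{\tau(z)}\odot U+\tilde b'_{\tau(z)}\big)^\alpha\Big|\lesssim\xi .$$

The case $\alpha=0$ gives $|\pi_z-\pi'_{\tau(z)}|\lesssim\xi$. Since $\pi_z\ge1/M$, the class moments themselves differ by $\lesssim\xi$. Lemma 2 now gives $\tau(z)=z$ and the claimed bound. ∎

### B.2. Seed Features

Fix a feature $j$ and a witnessing set $J\ni j$ with $|J|\le kC^2$. Put

$$K=(4CN_1+kC^2+1)^q,\quad R=2^{q+1}C,\quad N_0=4KR,\quad s=qN_0,\quad N_2=700Cs .$$

For one panel, at most $K$ hybrids occur in (3).

An *arrangement* assigns distinct features outside $J$ to the slots of $N_2$ panels and of $N_0$ ordered *seed tuples* of length $q$. There are $s$ seed features in all. All these numbers are $\lesssim1$, so arrangements exist when $d\ge M^c$.

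Fix an arrangement and a single pair $(\theta,\theta')$. Consider exponents $(\beta,\alpha)$ occurring in (3), with $\beta\ne0$. List the nonzero entries of $\beta$ in slot order. Let $\beta^{(l)}$ place those entries on the first features of seed tuple $l$. Define

$$\lambda_\alpha(\beta)=\Big(\int_{\Sigma}X^\beta U^{\alpha'}d\mu\Big)_{\Sigma,\ \alpha'\le\alpha},$$

where $\Sigma$ ranges over the sheets. This vector has at most $R$ entries.

Call a panel *spanned* if, for all its exponents $(\beta,\alpha)$ with $\beta\ne0$, there are coefficients $a_l$ such that

$$\lambda_\alpha(\beta)=\sum_{l=1}^{N_0}a_l\,\lambda_\alpha(\beta^{(l)}),\qquad\sum_l|a_l|\le R. \tag{9}$$

This property does not involve $\tilde\theta$ or $\tilde\theta'$.

**Lemma 3** *For a fixed pair $(\theta,\theta')$ and a uniformly random arrangement, at least half of the panels are spanned with probability at least $1/2$.*

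*Proof.* From any finite list of vectors in dimension at most $R$, choose a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch & Kleinberg (2004): by Cramer's rule, every vector of the list is a combination of the basis with coefficients in $[-1,1]$. Hence at most $R$ members of the list fail to be a combination of the other members with absolute coefficient sum at most $R$.

Specify $(\beta,\alpha)$ by slots, and condition on the features in the support of $\alpha$. The $N_0+1$ vectors in (9) are then exchangeable. So (9) fails with probability at most $R/(N_0+1)$. A given panel therefore fails to be spanned with probability at most $KR/N_0=1/4$. Markov's inequality completes the proof. ∎

**Lemma 4** *Suppose $X_i=\tilde X_i$ for every seed feature $i$. Then every panel spanned for $(\theta,\theta')$ satisfies (3) with $\epsilon=R\,\mathcal D(\tilde\theta,\tilde\theta')$.*

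*Proof.* The case $\beta=0$ is immediate. On each sheet, $\tilde X^\alpha$ is a linear combination of the monomials $U^{\alpha'}$ with $\alpha'\le\alpha$. Hence $\int X^\beta\tilde X^\alpha d\mu$ is obtained from $\lambda_\alpha(\beta)$ by a linear functional that does not depend on $\beta$. By (9) and the agreement on seeds,

$$\int X^\beta\tilde X^\alpha d\mu=\sum_la_l\int X^{\beta^{(l)}}\tilde X^\alpha d\mu=\sum_la_l\int\tilde X^{\beta^{(l)}+\alpha}d\mu .$$

Each of the last integrals is at most $\mathcal D(\tilde\theta,\tilde\theta')$ in absolute value. ∎

### B.3. False Explanations Are Rare

Let $\eta=\Gamma^{-c_1}$, where $c_1=c_1(k)$ is sufficiently large. Take an $\eta^2$-net $\mathcal N$ of $\Theta_{2M}$ in $\|\cdot\|_\infty$ that is a product of a net for $\pi$ and a net for each scale and location. We can use at most $\eta^{-3C}$ points for $\pi$ and at most $\eta^{-3}$ points for each scalar.

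Call $b$ *bad for $j$* if, for $\theta=(\pi,w,b)$, some $\theta'\in\mathcal N$ satisfies

$$\mathcal D(\theta,\theta')\le2\eta,\qquad\|\theta'-\theta\|_J>\eta^{2/3}/2. \tag{10}$$

Let $\theta'(b)$ be the first such point in a fixed ordering of $\mathcal N$. This choice is measurable. We claim that $b$ is bad for $j$ with probability at most $\delta/d$.

Suppose not. By Lemma 3 and averaging, we can fix an arrangement for which the set

$$\mathcal G=\{b\text{ bad for }j:\ \text{at least }N_2/2\text{ panels are spanned for }(\theta,\theta'(b))\}$$

has probability greater than $\delta/(2d)\ge\eta$. By Fubini's theorem, we can fix the seed entries of $b$ so that $\mathcal G$ has conditional probability at least $\eta$. The other entries keep their original independent laws.

Partition this slice of $\mathcal G$ according to the proportions of $\theta'(b)$ and its scales and locations on the seeds. There are at most $\eta^{-3C(2s+1)}$ cells. Some cell $\mathcal C$ therefore has conditional probability at least

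$$\eta^{1+3C(2s+1)}\ge\eta^{10Cs}.$$

Fix $b\in\mathcal C$ and $N_2/2$ of its spanned panels. Draw $\tilde b$ from the conditional law, and put $\nu=\eta^{1/16}$. By Lemma 1, a given panel contains a frame that is not $\nu$-regular with probability at most $2N_1\Gamma^3\nu\le\eta^{1/32}$. These events are independent for different panels. The probability that they occur for all the chosen panels is at most

$$\eta^{N_2/64}<\eta^{10Cs}.$$

Hence there is $\tilde b\in\mathcal C$ for which one of the chosen panels has only $\nu$-regular frames.

Take $\theta'=\theta'(b)$ and $\tilde\theta'=\theta'(\tilde b)$. Since $b$ and $\tilde b$ lie in the same cell, the rivals share their proportions, and $X_i=\tilde X_i$ on all seeds. Lemma 4 gives (3) with $\epsilon=2R\eta$. Proposition 1 then gives

$$\|\tilde\theta'-\tilde\theta\|_J\lesssim\eta/\nu^4=\eta^{3/4}.$$

For large $c_1$ this contradicts (10) for $\tilde b$, which proves the claim.

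Now take a union bound over $j$. Rounding a shift to $\mathcal N$ changes each of its moments by at most $\eta$. So, with probability at least $1-\delta$, every $\theta'\in\Theta_{2M}$ satisfies

$$\mathcal D(\theta,\theta')\le\eta\quad\Longrightarrow\quad\|\theta'-\theta\|_\infty\le\eta^{2/3}. \tag{11}$$

### B.4. From One Scale to a Lipschitz Bound

Assume (11). Let $\theta'\in\Theta_M$ and $\Delta=\|\theta'-\theta\|_\infty>0$. If $\Delta>\eta^{2/3}$, then $\mathcal D(\theta,\theta')>\eta\ge\eta\Delta/(2M)$.

Otherwise put $a=2\eta^{2/3}/\Delta$ and $\theta''=\theta+a(\theta'-\theta)$. This point lies in $\Theta_{2M}$ at distance $2\eta^{2/3}$ from $\theta$. By (11), $\mathcal D(\theta,\theta'')>\eta$. Taylor's theorem gives, for $|\alpha|\le q$,

$$\big|\mathcal M_\alpha(\theta'')-\mathcal M_\alpha(\theta)-a\big(\mathcal M_\alpha(\theta')-\mathcal M_\alpha(\theta)\big)\big|\lesssim\eta^{4/3}+a\Delta^2\lesssim\eta^{4/3}.$$

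For large $c_1$ the left side is at most $\eta/2$. Thus $a\,\mathcal D(\theta,\theta')\ge\eta/2$, that is, $\Delta\le4\eta^{-1/3}\mathcal D(\theta,\theta')$. Both cases give (1). ∎

## C. Proof of Theorem 2

Apply Theorem 1 with failure probability $\delta/2$, and put $\epsilon=m^{-1/2}+n^{-1/2}$. For a function $f$, write

$$\hat f(\theta')=\sum_y\pi'_y\hat{\mathbb E}_yf(w'_y\odot U+b'_y).$$

Let $\hat{\mathcal M}_\alpha$ be this quantity for $f(x)=x^\alpha$. By $A_1$, the inequalities of Chebyshev and Markov, and a union bound, the following hold together with probability at least $1-\delta/2$.

1. All source moments of order at most $q$ are estimated within $\Gamma^{O(1)}\epsilon$. Hence $|\hat{\mathcal M}_\alpha-\mathcal M_\alpha|\le\Gamma^{O(1)}\epsilon$ throughout $\Theta_M$.
2. $L(\theta)\le\Gamma^{O(1)}\epsilon$. Here we use $\mathbb E L(\theta)^2\le1/m+1/n$.
3. $\hat{\mathbb E}_y(1+|U|)^{q+2}\le\Gamma^{O(1)}$ for all $y$.

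Let $f_\alpha(x)=x^\alpha e^{-|x|^2/2h^2}$. The kernel equals $\sum_\alpha f_\alpha(x)f_\alpha(x')/(\alpha!\,h^{2|\alpha|})$. So, for $|\alpha|\le q$, the function $f_\alpha$ has RKHS norm at most $\sqrt{q!}\,h^q$. Since $L(\hat\theta)\le L(\theta)$,

$$|\hat f_\alpha(\hat\theta)-\hat f_\alpha(\theta)|\le2\sqrt{q!}\,h^qL(\theta).$$

The remainder $g_\alpha(x)=x^\alpha-f_\alpha(x)$ and its gradient are bounded by $(q+1)(1+|x|)^{q+2}/h^2$. By item 3, $\hat g_\alpha$ is $\Gamma^{O(1)}h^{-2}$-Lipschitz on $\Theta_M$. Combining $\hat{\mathcal M}_\alpha=\hat f_\alpha+\hat g_\alpha$ with (1) and items 1 and 2 gives

$$\|\hat\theta-\theta\|_\infty\le\Gamma^{O(1)}\big(h^q\epsilon+h^{-2}\|\hat\theta-\theta\|_\infty\big).$$

For $h\ge\Gamma^c$ with $c$ large, the last term can be absorbed into the left side. ∎

## D. Proof of Theorem 3

Let $\epsilon=\varepsilon\Gamma^{-c_2}$, with $c_2=c_2(k)$ sufficiently large. By $A_1$ and Chebyshev's inequality, $(\Gamma/\varepsilon)^{O(1)}$ samples estimate all source and test moments of order at most $k+2$ within $\epsilon$, with probability at least $1-\delta/2$. We work on this event and round the estimates to $O(\log(\Gamma/\varepsilon))$ bits.

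**Part (a).** The standardized source moments are known within $\gamma/8$. For each pair of classes, the moment with the largest estimated gap therefore has true gap at least $\gamma/2$.

For each $j$, let $I_j$ consist of $j$, the features of these moments, and the first $\lceil M^{c_0}\rceil$ features, where $c_0$ is the exponent in Theorem 1. These sets do not depend on $b$. Apply Theorem 1 to the marginal model on each $I_j$, with failure probability $\delta/(2d)$.

On $I_j$, seek a shift in $\Theta_M$ whose moments of order at most $q$, computed from the estimated source moments, are within $M^{c_3}\epsilon$ of the estimated test moments. For a suitable $c_3$, the true shift is a solution. By Theorem 1, every solution is within $\varepsilon/2$ of it.

This is a system of $M^{O(1)}$ polynomial inequalities of degree at most $q+1$ in $M^{O(1)}$ variables. We use the following result of Renegar (1992). Suppose $a$ polynomial inequalities of degree at most $g$ in $v$ variables, with $B$-bit rational coefficients, define a nonempty subset of the ball of radius $2^B$ about the origin. Then a point within $2^{-B}$ of that set can be computed in time $(ag)^{O(v)}\operatorname{poly}(B)$.

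Solving the $d$ systems takes time $2^{M^{O(1)}}(\Gamma/\varepsilon)^{O(1)}$. Take the parameters of feature $j$ from system $j$, and the proportions from any one system.

**Part (b).** Let $v_1,\dots,v_r$ be an orthonormal basis of the known subspace, extended by zero outside $I$. Fix $\alpha$ with $1\le|\alpha|\le k$. Let $\mathcal B$ consist of $U_1$ and all monomials dividing $U^\alpha$, including 1. Then $|\mathcal B|\le2^k+1$.

Choose $d\times C$ matrices $V_1,V_2$, each with orthonormal columns supported on $I$, as follows. Every column $u$ of either matrix must satisfy

$$\hat{\mathbb E}_y\big[(u\odot v_a)^\top\bar U\cdot g\big]=0\qquad\text{for all }y,\ a,\ g\in\mathcal B. \tag{12}$$

Once $V_1$ is chosen, every column $u'$ of $V_2$ must also satisfy

$$\hat{\mathbb E}_y\big[(u\odot v_a)^\top\bar U\cdot(u'\odot v_{a'})^\top\bar U\cdot g\big]=0 \tag{13}$$

for all $y,a,a'$, all $g\in\mathcal B$, and all columns $u$ of $V_1$. In these equations the centering uses the estimated means.

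Each choice is subject to at most $2C^2r^2(2^k+1)$ homogeneous linear constraints. Since $|I|\ge2^{k+2}C^2r^2$, at least $C$ dimensions remain. The matrices depend only on the source sample. With true expectations, the left sides of (12) and (13) have absolute value at most $\Gamma^{O(1)}\epsilon$.

For $i=1,2$, let $F_i$ have columns $V_i^\top\mathbb E[X\mid Y=y]$. Given $Y=y$, the vector $V_i^\top X$ equals column $y$ of $F_i$ plus $V_i^\top(w_y\odot\bar U)$. Each $f\in\{1,X_1,X^\alpha\}$ is, given $Y=y$, a linear combination of $\mathcal B$. Expanding $w_y|_I$ in the basis $v_a$ and using (12) and (13) shows that $\mathbb E[(V_1^\top X)(V_2^\top X)^\top f]$ is within $\Gamma^{O(1)}\epsilon$ of

$$N(f)=F_1\operatorname{diag}\big(\pi_y\mathbb E[f\mid Y=y]\big)F_2^\top .$$

We can therefore estimate $N(f)$, and also $F_i\pi=\mathbb E V_i^\top X$, within $\Gamma^{O(1)}\epsilon$.

There are at most $(d+1)^k$ choices of $\alpha$. The class means of $X_1$ are independent, with densities at most $1/\rho$. By Lemma 1 and a union bound, with probability at least $1-\delta/2$ all the matrices $F_i$ have smallest singular value at least $\Gamma^{-O(1)}$, and the class means of $X_1$ are at least $\Gamma^{-O(1)}$ apart. Then

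$$G(f)=N(f)N(1)^{-1}=F_1\operatorname{diag}\big(\mathbb E[f\mid Y=y]\big)F_1^{-1}$$

is estimated within $\Gamma^{O(1)}\epsilon$.

Let $\Pi_y$ be the spectral projector of $G(X_1)$ for the eigenvalue $\mathbb E[X_1\mid Y=y]$. Around each eigenvalue take a circle whose radius is one third of the smallest gap. On these circles the resolvent has norm at most $\Gamma^{O(1)}$. The contour integral formula for projectors shows that $\Pi_y$ is also estimated within $\Gamma^{O(1)}\epsilon$. Direct substitution gives

$$\mathbb E[X^\alpha\mid Y=y]=\operatorname{tr}\big(\Pi_yG(X^\alpha)\big),\qquad\pi_y=(F_2\pi)^\top N(1)^{-1}\Pi_y(F_1\pi).$$

Sorting the eigenvalues orders the components in the same way for every $\alpha$. We thus obtain the weight of each component, and all its moments of order at most $k$, within $\Gamma^{O(1)}\epsilon$.

Assign each component to the source class whose standardized moments are nearest in maximum norm. As in Lemma 2, the assignment is correct, and means and standard deviations give all locations and scales within $\varepsilon$. Every step is linear algebra carried out to accuracy $(\varepsilon/\Gamma)^{O(1)}$, so the total time is $(\Gamma/\varepsilon)^{O(1)}$. ∎

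## E. Proof of Theorem 4

In class $y$, take a standard Gaussian vector and add to its first feature an independent Bernoulli variable with mean $p_y$. Let the $p_y$ be equally spaced in $[0.4,0.6]$. Assumptions $A_1$ and $A_2$ hold with absolute constants. With $t=1-2p_y$, the skewness of the first feature is

$$2t(1-t^2)/(5-t^2)^{3/2}.$$

Its derivative is positive on $[-0.2,0.2]$, so $A_3$ holds with $\gamma=\Omega(1/C)$.

For each $b$, choose measurably a vector $a\in\mathbb R^C$ with $\|a\|_\infty=1$ and

$$\sum_ya_yp_yb_y^\alpha=\sum_ya_y(1-p_y)b_y^\alpha=0\qquad(|\alpha|\le\ell).$$

This is possible because there are at most $2(d+1)^\ell<C$ equations. The equations for $\alpha=0$ give $\sum_ya_y=0$.

Let $a'_y$ denote either $a_yp_y$ or $a_y(1-p_y)$, and let $\phi$ be the standard Gaussian density. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_ya'_y\phi(\cdot-b_y)\Big\|_1^2\le\int\frac{\big(\sum_ya'_y\phi(x-b_y)\big)^2}{\phi(x)}\,dx=\sum_{y,z}a'_ya'_ze^{b_y^\top b_z}\le eC^2(\rho^2d)^{\ell+1}.$$

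In the last step, the terms of degree at most $\ell$ in the exponential series vanish by the choice of $a$.

Put $\varepsilon=1/(36C^2)$ and $v=3\varepsilon a$. By the last display, the laws of $X$ under proportions $\pi$ and $\pi+v$ are at total variation distance at most

$$3\sqrt e\,\varepsilon C(\rho\sqrt d)^{\ell+1}\le\omega:=\tfrac16(\rho\sqrt d)^{\ell+1}.$$

Draw $\pi$, independently of $b$, uniformly from the set of probability vectors whose entries lie within $1/(2C)$ of $1/C$. The copy of this set shrunk about its center by the factor $1-6\varepsilon C$ stays inside the set after translation by $v$. So, given $b$, the laws of $\pi$ and $\pi+v$ are at total variation distance at most $6\varepsilon C^2=1/6$.

Now generate the test sample from $\pi$. The estimator is within $\varepsilon$ of $\pi$ with probability at least $2/3$. By the two total variation bounds, it is within $\varepsilon$ of $\pi+v$ with probability at least $2/3-1/6-n\omega$. These events are disjoint, because $\|v\|_\infty=3\varepsilon$. Hence $n\omega\ge1/6$, which is the claim. ∎
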